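\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[a4paper,hmargin=1in,vmargin=1.3in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\ud}{{\mathrm d}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\hu}{{\hat u}}
\newcommand{\hg}{{\hat\gamma}}

\title{The Large-Sample Limit of Maximum Margin Clustering\\ with the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study what is learned by maximizing the margin of an unlabeled sample with a
Gaussian kernel. For $m$ points drawn from any positive continuous density on the unit
ball of $\R^d$, $d\ge2$, we prove that the largest margin of a balanced separator has
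exact order $(\ln m)^d/m$. We identify the leading constant and the limiting
separators, for every bandwidth in the plane and for all sufficiently large bandwidths
in higher dimensions. The criterion that emerges is not low density. It is a ratio of
capacity to density, where the capacity is measured inside the \emph{complex} zero set of
the separator. We also prove two negative results that hold for every dimension and
bandwidth. The learned partition never converges to one defined by a hyperplane, or by
any polynomial, and the density on its boundary can exceed that of the best balanced
hyperplane by an arbitrary factor.
\end{abstract}

\section{Introduction}

Transductive support vector machines \cite{Joachims} and maximum margin clustering
\cite{Xu} look for a boundary that stays far from all unlabeled points. The usual
justification is that such a boundary must run through a region of low density
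\cite{CZ}. Ben-David, Lu, P\'al and Sot\'akov\'a \cite{BLPS} turned this belief into a
question of statistical consistency. They proved that on an interval the widest gap of a
sample locates the minimum of the density, and they asked what happens in higher
dimensions and for nonlinear boundaries.

The standard way to obtain nonlinear boundaries is the Gaussian kernel. We therefore
consider the following question: \emph{what does the balanced Gaussian-kernel separator
of largest margin converge to as the unlabeled sample grows?}

The answer involves complex geometry. A separator $u$ from the Gaussian space is an entire
function, so its decision boundary $\Sigma_u$ is part of a complex hypersurface
$V_u\subset\C^d$. Let $\cp_u(A)$ be the Bedford--Taylor capacity of a piece $A$ of the
boundary, relative to $V_u$. For planar data this is the classical condenser capacity on a
Riemann surface. For a density $f$ put
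\begin{equation}\label{eq:phi}
\Phi(u)=\inf_{A\subseteq\Sigma_u}\frac{\cp_u(A)}{2\,d!\;\nu_u(A)},
\qquad\text{where}\quad \nu_u(A)=\int_A\frac{f}{|\nabla u|}\,\ud S .
\end{equation}
We prove that the largest margin is asymptotic to $(\max\Phi)(\ln m)^d/m$, and that the
output converges to the set of maximizers of $\Phi$. This holds for all bandwidths when
$d=2$, and for all sufficiently large fixed bandwidths when $d\ge3$. The order
$(\ln m)^d/m$ holds with no restriction on the bandwidth.

The denominator in (\ref{eq:phi}) measures how many sample points the piece $A$ has to
avoid. The numerator measures how many different positions the kernel allows it to try.
The low-density criterion $\nu_u(\Sigma_u)$ ignores the numerator, and this has two
consequences, which we prove for every dimension and bandwidth. First, algebraic
hypersurfaces have capacity zero. Hence the output does not converge to a hyperplane even
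for two symmetric clusters with a deep planar valley between them. Second, small sets have
small capacity. Hence a few thin threads of negligible mass between two clusters force the
algorithm to cut through the clusters instead.

We know of no earlier published analysis of this limit. Pavlidis, Hofmeyr and Tasoulis
\cite{PHT} relate maximum margin hyperplanes to minimizers of a kernel density estimate
for a fixed sample, and Hofmeyr \cite{Hofmeyr} relates margins to spectral clustering.
Karnin et al.\ \cite{Karnin} study the computational problem. Large-sample limits are known
for graph cuts, where they are weighted perimeters \cite{NBN,GTS}. The metric entropy of
the Gaussian unit ball at resolution $1/m$ has order $(\ln m)^{d+1}/(\ln\ln m)^d$
\cite{Kuhn}, so a direct covering argument misses even the order of the margin.

That capacity measures the entropy of bounded holomorphic functions is the solution of a
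problem of Kolmogorov, due in several variables to Zakharyuta, Nivoche and Poletsky
\cite{Zak09,Zak11,Nivoche,Poletsky}; see also \cite{BN,Finski}. We use it for the sharp
upper bound on the margin. The lower bound needs a version for entire functions of
Gaussian growth that is stable under perturbations of $V_u$. Our proof of that version
combines Demailly's approximation method \cite{Demailly} with the idea of Zakharyuta and
Nivoche of replacing an extremal function by finitely many poles.

Section~\ref{sec:prelim} contains definitions and the results that we quote.
Section~\ref{sec:wide} shows that the margin predicted by $\Phi$ can be achieved.
Section~\ref{sec:order} finds the order of the largest margin, and
Section~\ref{sec:limit} finds the limit. Section~\ref{sec:failure} proves the two negative
results. We close with open questions.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$ and $n=d-1$. We write $B$ for the closed unit ball of $\R^d$ and $\BB(r)$ for
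the open ball of radius $r$ in $\C^d$. The distribution $\mu$ lives on $B$, where it has a
continuous, strictly positive density $f$. The sample $S$ consists of $m$ independent
draws from $\mu$, and $L=\ln m$. We write \emph{whp} for ``with probability tending to $1$
as $m\to\infty$''. The letters $c,C$ denote positive constants independent of $m$.

Fix a bandwidth $\sigma>0$, and let $H$ be the real reproducing kernel Hilbert space of
$\exp(-|x-y|^2/2\sigma^2)$. It has the orthonormal basis
$e^{-x\cdot x/2\sigma^2}x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ and is dense in $C(B)$
\cite{SHS}. Let $H_k$ be the span of the basis elements with $|\alpha|\le k$, and let $\UU$
be the unit ball of $H$. Every $u\in\UU$ extends to an entire function with
$|u(z)|\le e^{|z|^2/\sigma^2}$. On $\R^d$ it satisfies $|u|\le1$,
$|\nabla u|\le1/\sigma$ and $|\nabla^2u|\le C/\sigma^2$. The set $\UU$ is compact for locally
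uniform convergence on $\C^d$, so on $\UU$ this topology agrees with that of $C(B)$.

\begin{definition}
Fix $\beta\in(0,1/2)$. A function $u$ \emph{splits} $S$ if it is positive on at least
$\beta m$ points of $S$ and negative on at least $\beta m$. Its \emph{margin} is
$\min_{x\in S}|u(x)|$. The \emph{hard-margin algorithm} outputs any $\hu\in\UU$ of largest
margin among those that split $S$. We denote that margin by $\hg$.
\end{definition}

\begin{definition}
Let $0\ne u\in H$. It is \emph{balanced} if $\mu(u>0)\ge\beta$ and $\mu(u<0)\ge\beta$. Its
\emph{boundary} $\Sigma_u$ is the closure of the set of interior points of $B$ in every
neighbourhood of which $u$ takes both signs. We call $u$ \emph{tame} if $\nabla u\neq0$ on
$\Sigma_u$ and the remaining zeros of $u$ in $B$ form a closed set.
\end{definition}

The zero set of $u\ne0$ is null, so $\mu(u>0)$ is continuous on $\UU\setminus\{0\}$. By
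connectedness, a balanced $u$ has a nonempty boundary. For the same reason, the remaining
zeros of a tame $u$ form two disjoint compact sets $T^+,T^-$ with $\pm u\ge0$ on a
neighbourhood of $T^\pm$ in $B$. For tame $u$ the set $\Sigma_u\cap\partial B$ has zero
area. Otherwise $u$ would vanish on $\partial B$, and a point of that set would have no
interior zeros nearby.

We abbreviate ``plurisubharmonic'' to psh and normalize
$dd^c=\frac i\pi\partial\bar\partial$. The capacity of a compact set $A$ in an
$n$-dimensional complex manifold $D$ is
$$
\cp(A,D)=\sup\Big\{\int_A(dd^c\psi)^n:\ \psi\text{ psh on }D,\ -1\le\psi\le0\Big\}.
$$

\begin{definition}
For entire $u$ let $V_u=\{z\in\C^d: u(z)=0,\ \sum_j(\partial_ju(z))^2\ne0\}$ and
$\cp_u(A)=\cp(A,V_u)$. For tame balanced $u$, define $\Phi(u)$ by (\ref{eq:phi}), with
the infimum over compact $A\subseteq\Sigma_u$ of positive area.
\end{definition}

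The set $V_u$ is a Stein manifold of dimension $n$. It contains all real zeros at which
$\nabla u\ne0$, and the holomorphic field $\nabla u$ is transversal to it. If $D\Subset V_u$
and $v$ is close to $u$, then near $D$ the zeros of $v$ form a graph
\begin{equation}\label{eq:graph}
y_v(x)=x+\phi_v(x)\nabla u(x),\qquad x\in D,
\end{equation}
where $\phi_v$ is small, holomorphic, and real at real points.

We use the following known results.
\begin{itemize}
\item[(F1)] \cite{BT,Klimek,Xing} The operator $(dd^c\cdot)^n$ is weakly continuous along
uniformly bounded psh sequences that converge in capacity, in particular along decreasing
ones. Let $K$ be compact in a strictly pseudoconvex open set $D$. The regularized relative
extremal function of $K$ has Monge--Amp\`ere measure of mass $\cp(K,D)$, carried by $K$. If
$K$ is a finite union of closed coordinate balls, this function is continuous and equals
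$-1$ on $K$. Consequently, if such sets $D_j$ exhaust $V_u$, the extremal functions decrease
to a psh function $\psi_K:V_u\to[-1,0]$, and
$\cp(K,D_j)\downarrow\int_K(dd^c\psi_K)^n=\cp_u(K)$.
\item[(F2)] \cite{Ohsawa} Let $Y$ be a closed submanifold of codimension $q$ in a Stein
manifold $X$. Let $s:X\to\C^q$ be holomorphic with $|s|\le1$ and $s|_Y=0$, and let $\varphi$
be psh. For each holomorphic top-degree form $\omega$ on $Y$ with
$\int_Y|\omega|^2e^{-\varphi}<\infty$ there is a holomorphic top-degree form $\Omega$ on $X$,
equal to $\omega\wedge ds_1\wedge\dots\wedge ds_q$ along $Y$, with
$\int_X|\Omega|^2e^{-\varphi}\le C_q\int_Y|\omega|^2e^{-\varphi}$.
\item[(F3)] \cite{Hormander} If $\varphi$ is psh on a ball and $\bar\partial\xi=0$ for a
$(0,1)$-form $\xi$, then $\bar\partial w=\xi$ has a solution with
$\int|w|^2e^{-\varphi-|z|^2}\le C\int|\xi|^2e^{-\varphi-|z|^2}$, provided the right side is
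finite. Here $C$ is absolute, and the solution of least norm is linear in $\xi$.
\item[(F4)] \cite{Zak09,Zak11,BN,Finski} Let $D$ be a relatively compact, strictly
pseudoconvex open set in a Stein manifold of dimension $n$, and let $A\subset D$ be compact.
The holomorphic functions on $D$ of modulus at most $1$ have an $e^{-\lambda}$-net in $C(A)$
with at most $\exp\big((2\cp(A,D)+o(1))\lambda^{n+1}/(n+1)!\big)$ elements. (This is usually
stated as an equality for regular $A$ and connected $D$. The inequality follows by
enlarging $A$ slightly and adding over components.)
\item[(F5)] \cite{BG} If $E$ occupies a fraction $\theta$ of a cube $Q\subset\R^n$, then
$\sup_Q|p|\le(4n/\theta)^k\sup_E|p|$ for all polynomials $p$ of degree at most $k$.
\end{itemize}
Finally, if a finite family $\mathcal A$ of sets does not depend on $S$, then by the union
bound, whp
\begin{equation}\label{eq:union}
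\mu(A)\le(\ln|\mathcal A|+L)/m\qquad\text{for all $A\in\mathcal A$ disjoint from $S$.}
\end{equation}

\section{Constructing Wide Margins}\label{sec:wide}

We first show that a separator can be perturbed until it avoids the sample by the margin
that $\Phi$ predicts.

\begin{theorem}\label{thm:achieve}
If $u\in\UU$ is tame and balanced and $0<t<\Phi(u)$, then whp $\hg\ge tL^d/m$.
\end{theorem}

The proof rests on two lemmas. The first counts the independent ways in which a piece of
the boundary can be moved.

\begin{lemma}\label{lem:directions}
Let $u\in H$, let $A\subset V_u$ be compact, let $U\subset\C^d$ be a bounded open
neighbourhood of $A$, and let $\eta>0$. For all large $\lambda$ and all $v\in H$ with
$\|v-u\|\le e^{-\eta\lambda}$, the complexification of $H_\lambda$ has a subspace of
dimension at least $(\cp_u(A)-\eta)\lambda^n/n!$ on which
$$
\int_{U\cap\{v=0\}}|h|^2\,\ud S\ \ge\ e^{-2\lambda}\|h\|^2 .
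$$
\end{lemma}

\begin{proof}
Fix a large integer $M$ and put
$$
\delta=1/M,\qquad k=\lambda/(M+\sqrt M),\qquad r^2=\lambda/\ln\lambda .
$$
Then $r^2=o(k)$ and $\|v-u\|\le e^{-4k}$. In this proof $C$ depends only on $d$, while
$O(\cdot)$ and $o(\cdot)$ may depend on everything except $\lambda$ and $v$.

\smallskip\noindent\emph{Step 1: approximating the extremal function.}
Let $K\subset V_u\cap U$ be a finite union of closed coordinate balls containing $A$, and let
$\psi=\psi_K$. By (F1) there are open sets
$K\subset W\Subset W'\Subset W''\Subset V_u\cap U$ with $\psi\le-1+\delta$ on $W''$. Give the
polynomials of degree at most $k$ the norm
$$
\|p\|_*^2=\int_{\BB(3r)}|p|^2+\int_{W''}|p|^2e^{-2k\psi}\,\ud S .
$$
Let $p_1,\dots,p_J$ be an orthonormal basis, so $J\le(k+1)^d$, and let
$\kappa(x)=\sum_j|p_j(x)|^2=\max_p|p(x)|^2/\|p\|_*^2$. By the submean inequality,
$\kappa=O(1)$ on $\BB(2r)$. Likewise, for each small fixed $\tau$ we have
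$\kappa=O(e^{2k\psi^\tau})$ on $W'$, where $\psi^\tau(x)$ is the supremum of $\psi$ on the
coordinate ball of radius $\tau$ about $x$.

For a lower bound fix $x\in W'$. Apply (F2) to the point $x$ of $V_u\cap\BB(3r)$, taking for
$s$ suitable $n$ coordinates of $(z-x)/6r$. This gives a form $\omega$ with
$|\omega(x)|\ge e^{-O(\ln r)}$ and $\int|\omega|^2e^{-2k\psi}\le Ce^{-2k\psi(x)}$. Apply (F2)
again, with $X=\BB(3r)\setminus\{\sum_j(\partial_ju)^2=0\}$, $\varphi=0$ and
$s=u/\sup_{\BB(3r)}|u|$. The coefficient of the resulting form is square integrable,
so it extends holomorphically to $\BB(3r)$. Since $\sup_{\BB(3r)}|u|\le e^{O(r^2)}$, a
multiple of this coefficient has value $e^{k\psi(x)}$ at $x$ and $*$-norm at most
$e^{O(r^2)}$. Truncating its Taylor series at degree $k$ does not increase the integral over
$\BB(3r)$, and changes the function on $U$ by less than $e^{-2k}$, because $r\to\infty$.
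Hence $\kappa\ge e^{2k\psi-o(k)}$ uniformly on $W'$.

Thus $\psi_k=\frac1{2k}\ln(e^{-2k}+\kappa)$ lies between $\psi-o(1)$ and $\psi^\tau+o(1)$ on
$W'$. As $\psi^\tau\downarrow\psi$ when $\tau\downarrow0$, the functions $\psi_k$ converge
to $\psi$ in capacity, and (F1) gives $\liminf\int_W(dd^c\psi_k)^n\ge\cp_u(A)$.

\smallskip\noindent\emph{Step 2: a map with many nondegenerate zeros.}
Draw $\xi_1,\dots,\xi_n$ independently and uniformly from the unit ball of $\C^{J+1}$, and
define $G=(G_1,\dots,G_n)$ by $G_i=\xi_{i0}+e^k\sum_j\xi_{ij}p_j$. By Crofton's formula in
projective space, the expected number of zeros of $G$ in $W$ is $k^n\int_W(dd^c\psi_k)^n$.
Call a zero bad if the complex Jacobian of $G|_W$ there has modulus less than $e^{-\delta k}$.
Integrating first over the constant terms $\xi_{i0}$ and using the area formula, we bound
the expected number of bad zeros by $O\big((J+1)^ne^{-2\delta k}\big)=o(1)$. We can therefore
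fix a $G$ with good zeros $x_1,\dots,x_\Delta\in W$, where
$\Delta\ge(\cp_u(A)-\delta)k^n$. The bounds on $\kappa$ give
$$
|G|\le e^{2\delta k}\text{ on }W',\qquad |G|=O(e^k)\text{ on }\BB(2r).
$$

Near $W'$, use the coordinates $(x,s)$ of a point $z$, where $x\in V_u$,
$z-x\in\C\nabla u(x)$ and $s=v(z)$. If $|s|\le e^{-3k}$ then $|z-x|=O(e^{-3k})$, so
$G(z)=G(x)+O(e^{-2k})$. On each slice with $s$ fixed, the first two derivatives of $G$ are
therefore $O(e^{2\delta k})$ near $W$, and the least singular value of its differential at
$x_j$ is at least $e^{-C\delta k}$. Apply the inverse function theorem on each slice. For
some $\rho=e^{-C\delta k}$ we obtain disjoint open sets $N_1,\dots,N_\Delta\subset U$, each
mapped by $(G,v)$ biholomorphically onto
$\{(\zeta,s):|\zeta|<\rho,\ |s|<e^{-3k}\}$. These maps and their inverses have derivatives
at most $e^{Ck}$.

\smallskip\noindent\emph{Step 3: interpolation.}
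Let $q_j(\zeta)=\sum_{|\alpha|\le M}q_{j\alpha}(\zeta/\rho)^\alpha$ with
$\sum_{j,\alpha}|q_{j\alpha}|^2=1$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,1/2]$
and supported in $[0,1)$. With $a=M+n$, put
$$
F_0=\sum_j\mathbf 1_{N_j}\,q_j(G)\,\chi(|G|/\rho)\,\chi(e^{3k}|v|),\qquad
\varphi=2\ln\big(|e^{-k}G|^{2a}+|v|^2\big).
$$
The function $\varphi$ is psh, and $\varphi+|z|^2\le O(r^2)$ on $\BB(2r)$. On the support of
$\bar\partial F_0$, either $|v|\ge e^{-3k}/2$ or $|G|\ge\rho/2$. In the second case we
integrate first in $s$, using $\int_\C(b^2+|s|^2)^{-2}=\pi/b^2$. Altogether
$$
\int|\bar\partial F_0|^2e^{-\varphi}\le e^{Ck}(e^k/\rho)^{2a}\le e^{2(M+C)k}.
$$
Solve $\bar\partial w=\bar\partial F_0$ on $\BB(2r)$ by (F3). Then $F=F_0-w$ is holomorphic,
is linear in $(q_j)$, and has $L^2$ norm at most $e^{(M+C)k}$.

Near the centre of $N_j$ the function $w$ is holomorphic, and
$|w|^2(|\zeta|^{2a}+|s|^2)^{-2}$ is integrable. By the submean inequality in $s$, so is
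$|w(\zeta,0)|^2|\zeta|^{-2a}$. Hence $w(\zeta,0)$ vanishes to order greater than $a-n=M$,
and $q_j$ is the Taylor polynomial of $F(\zeta,0)$ of degree $M$. Monomials are orthogonal
on a ball, so $\int_{U\cap\{v=0\}}|F|^2\ge e^{-Ck}$.

\smallskip\noindent\emph{Step 4: returning to $H$.}
Let $h$ be $e^{-z\cdot z/2\sigma^2}$ times the Taylor polynomial of degree
$\lfloor10r^2\rfloor$ of $Fe^{z\cdot z/2\sigma^2}$. The Taylor coefficients are at most
$e^{(M+C)k}(\sqrt d/r)^{|\alpha|}$, and $\alpha!\le(10r^2)^{|\alpha|}$ for those that we
keep. So $h$ lies in the complexification of $H_\lambda$ and $\|h\|\le e^{(M+C)k}$. Since
$10r^2\ln r=(5-o(1))\lambda$, we also have $|h-F|\le e^{-3\lambda}$ on $U$. Therefore
$$
\int_{U\cap\{v=0\}}|h|^2\ge e^{-Ck}\ge e^{-2(M+C)k}\|h\|^2\ge e^{-2\lambda}\|h\|^2
$$
once $\sqrt M\ge C$. In particular the linear map $(q_j)\mapsto h$ is injective. Its image
has dimension $\Delta\binom{M+n}n\ge(\cp_u(A)-\delta)(kM)^n/n!$, which suffices for large
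$M$. \qed
\end{proof}

The second lemma is a standard propagation of smallness.

\begin{lemma}\label{lem:remez}
Let $w$ be holomorphic on the unit polydisc of $\C^n$ with $|w|\le1$. Suppose that
$|w|\le e^{-\lambda}$ on a measurable subset $E$ of $I=[-\frac18,\frac18]^n$.
\begin{enumerate}
\item[(a)] Let $\epsilon,\theta>0$ and $\rho\le\rho_0(n,\epsilon,\theta)$. If $E$ occupies a
fraction at least $\theta$ of a cube $Q\subseteq I$ of side $\rho$, then
$|w|\le5e^{-(1-\epsilon)\lambda}$ on the concentric polydisc of radius $2\rho$.
\item[(b)] If $E$ has measure at least $\theta$, then $|w|\le5e^{-c\lambda/\ln(2/\theta)}$
on the polydisc of radius $1/4$ about $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the Taylor polynomial of $w$ at the centre of $Q$, of degree
$k=\lfloor\lambda/\ln(1/4\rho)\rfloor$. On the polydisc of radius $2\rho$ we have
$|w-p|\le2(4\rho)^{k+1}\le2e^{-\lambda}$. By (F5) and the Bernstein--Walsh inequality,
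$|w|\le5(C/\theta)^ke^{-\lambda}$ there. This gives (a), and shows that $\rho_0=c\theta^2$
works for $\epsilon=1/2$. For (b), tile $I$ by cubes of side about $c\theta^2$. One of them
satisfies the hypothesis of (a). Apply Hadamard's three-circle theorem to the polydiscs of
radii $2\rho$, $3/8$ and $1/2$ about its centre. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:achieve}]
Write $\Sigma=\Sigma_u$ and $\gamma=tL^d/m$. Choose $\epsilon\in(0,1/4)$ with
$(1-4\epsilon)^d\Phi(u)>t$. We may assume $\mu(u>0)\le1/2$. Choose $b\in H$ with $b\ge1$ near
$\Sigma\cup T^+$ and $b\le-1$ near $T^-$. For $\|h\|\le m^{-2\epsilon}$ put
$$
u_h=u+m^{-\epsilon}b+h,\qquad R_h=\{x\in B:|u_h(x)|\le\gamma\}.
$$
The strip $R_h$ avoids a fixed neighbourhood of $T^+\cup T^-$, so it lies within distance
$o(1)$ of $\Sigma$.

Every $u_h$ is positive wherever $u>0$ in $B$, and also at the points near $\Sigma$ with
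$u>-m^{-\epsilon}/2$. These points form a set of probability at least
$\beta+cm^{-\epsilon}$ that does not depend on $h$. Every $u_h$ is negative on
$\{u<-Cm^{-\epsilon}\}$, which has probability at least $1/2-o(1)$. By Chebyshev's
inequality, whp every $u_h$ splits $S$. As $\|u_h\|\le1+o(1)$ and $t<\Phi(u)$ is arbitrary,
it remains to show that whp some $R_h$ misses $S$.

Let $h$ be $m^{-2\epsilon}L^{-d}$ times a standard Gaussian vector of $H_L$, conditioned on
$\|h\|\le m^{-2\epsilon}$. This condition has probability at least $1/2$. Let $h'$ be an
independent copy, and put
$$
Z=\mathbb E_h\frac{\mathbf 1[R_h\cap S=\emptyset]}{(1-\mu(R_h))^m},\qquad
X=m\,\mu(R_h\cap R_{h'}).
$$
Then $\mathbb E_SZ=1$. The inequality
$1-\mu(R_h\cup R_{h'})\le(1-\mu(R_h))(1-\mu(R_{h'}))+X/m$ gives
$\mathbb E_SZ^2\le\mathbb E\,e^{(1+o(1))X}$. Since $\Pr[Z>0]\ge1/\mathbb E_SZ^2$, it
suffices to prove
\begin{equation}\label{eq:second}
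\mathbb E\,e^{(1+o(1))X}\to1 .
\end{equation}

\noindent\emph{The overlap.}
Choose finitely many relatively compact charts of $V_u$ that commute with complex
conjugation. Each is a unit polydisc centred at a point of $\Sigma$, and the interiors of
their cubes $I$ cover $\Sigma$. On these charts define, using (\ref{eq:graph}),
$$
w=c\,m^{2\epsilon}(h'-h)\circ y_{u_h}=c\,m^{2\epsilon}u_{h'}\circ y_{u_h},
$$
with $c$ so small that $|w|\le1$. Write the points of $R_h\cap R_{h'}$ as
$x+\tau\nabla u(x)$ with $u(x)=0$, and let $E$ be the set of their base points $x$. It lies
within $o(1)$ of $\Sigma$; let $|E|$ be its area. For $x\in E$ the point $y_{u_h}(x)$ is within
$O(\gamma)$ of $R_{h'}$, so $|w|\le e^{-(1-3\epsilon)L}$ on $E$. The volume element is
$(1+o(1))|\nabla u|\,\ud S\,\ud\tau$, and $\partial_\tau u_h=(1+o(1))|\nabla u|^2$. Hence
\begin{equation}\label{eq:X}
X\le CL^d|E|\qquad\text{and}\qquad X\le2tL^d\big(\nu_u(E\cap\Sigma)+o(1)\big).
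\end{equation}

\noindent\emph{A small-ball estimate.}
Fix a compact $A\subseteq\Sigma$, a neighbourhood $W$ of $A$ inside the union of the charts,
and $\eta>0$. We claim that for large $m$, uniformly in $h$ and in $\sqrt L\le\lambda\le L$,
\begin{equation}\label{eq:ball}
\Pr_{h'}\big[\sup\nolimits_W|w|\le5e^{-\lambda}\big]\le
\exp\big(-(\cp_u(A)-\eta)\lambda^d/d!\big).
\end{equation}
Let $U$ be a Euclidean neighbourhood of $A$ in $\C^d$, so small that
$U\cap\{u_h=0\}\subseteq y_{u_h}(W)$ for large $m$. By conjugation symmetry, the Hermitian form
$\int_{U\cap\{u_h=0\}}|\cdot|^2$ has a real matrix on $H_L$. Let $s_i^2$ be its eigenvalues.
Lemma~\ref{lem:directions}, with parameter $\min(\eta,\epsilon)/2$, shows that
$$
\#\{i:s_i\ge e^{-\tau}\}\ge(\cp_u(A)-\eta/2)\tau^n/n!\qquad(\tau_0\le\tau\le L)
$$
for a constant $\tau_0$. In the eigenbasis, the event in (\ref{eq:ball}) confines the $i$-th
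standard Gaussian coordinate of $h'$ to an interval of length $e^{-\lambda'}/s_i$, where
$\lambda'=\lambda-O(\ln L)$. Its probability is therefore at most
$$
2\prod_i\min\big(1,e^{-\lambda'}/s_i\big)\le
2\exp\Big(-\int_{\tau_0}^{\lambda'}\#\{i:s_i\ge e^{-\tau}\}\,\ud\tau\Big),
$$
which proves (\ref{eq:ball}).

\smallskip\noindent\emph{Three ranges of overlap.}
If $|E|\le L^{-d-1}$ then $X\le C/L$. This range contributes at most $1+o(1)$ to
(\ref{eq:second}).

Next let $\theta\le|E|\le2\theta$, where $L^{-d-1}\le\theta\le\theta_0$. In some chart the set
$E\cap I$ has measure at least $c\theta$. In every chart $\Sigma\cap I$ has positive area, and
so positive capacity, because $\Phi(u)>0$. By Lemma~\ref{lem:remez}(b), (\ref{eq:X}) and
(\ref{eq:ball}), this range contributes at most
$C\exp\big(C\theta L^d-cL^d/\ln^d(2/\theta)\big)$. For a small constant $\theta_0$, the sum
over dyadic $\theta$ is $o(1)$.

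Finally let $|E|\ge\theta_0$, and take $\eta$ much smaller than $\theta_0$. Partition
$\Sigma$ into Borel pieces, one inside each cube $I$. Tile each $I$ by cubes of fixed side
$\rho\le\rho_0(n,\epsilon,\eta)$, thereby cutting its piece into cells. Call a cell full if
its intersection with $E$ occupies at least a fraction $\eta$ of its cube. Let $A$ be the
closure of the union of the full cells. The number of possible sets $A$ does not depend on
$m$. We have $\nu_u(E\cap\Sigma)\le\nu_u(A)+C\eta$, and so $\nu_u(A)\ge c\theta_0$. By
Lemma~\ref{lem:remez}(a), $|w|\le5e^{-(1-4\epsilon)L}$ on a fixed neighbourhood of $A$ in
$V_u$. Since $\cp_u(A)\ge2\,d!\,\Phi(u)\nu_u(A)$, each possible $A$ contributes at most
$$
\exp\Big(\big[2\nu_u(A)\big(t-(1-4\epsilon)^d\Phi(u)\big)+C\eta+o(1)\big]L^d\Big).
$$
This tends to zero for small $\eta$, and (\ref{eq:second}) follows. \qed
\end{proof}

\section{The Order of the Largest Margin}\label{sec:order}

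\begin{theorem}\label{thm:order}
For all $d\ge2$, $\sigma$, $\beta$ and $f$ there are $c,C>0$ such that whp
$cL^d/m\le\hg\le CL^d/m$.
\end{theorem}

We prove the two bounds in turn. For later use we track their dependence on $\sigma\ge1$.

\subsection{A Separator of Positive Capacity}

To apply Theorem~\ref{thm:achieve} we need a zero set that carries nonconstant bounded psh
functions. No algebraic hypersurface does. We obtain one by folding a hyperplane infinitely
often, with a step modelled on Graeffe's root squaring.

\begin{lemma}\label{lem:fold}
Let $r\ge1$ and $\eta>0$. There is an entire function $p$, real on $\R^d$, with $p(0)=0$ and
$|p(z)-z_1|\le\eta e^{|z|}$, and there is a bounded holomorphic map $\pi:V_p\to\C^n$ with
$\pi(0)=0$. On $V_p\cap\BB(r)$ this map takes real points to real points and satisfies
$|\pi(z)-(z_2,\dots,z_d)|\le\eta$.
\end{lemma}

\begin{proof}
Constants here depend on $d$ and $r$. Put $N(p)=\sup_z|p(z)|e^{-|z|}$. Cauchy's estimate
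gives $|\nabla p(z)|\le CN(p)e^{|z|}$. For a polynomial of degree at most $D$, the supremum
is attained in $|z|\le D$.

Starting from $p_0=z_1$, we construct real polynomials $p_j$ of degree at most $D=2^j$. At
step $j$ write $z=(t,y)$, where $t$ is the coordinate whose index is congruent to $j$ modulo
$d$. Let $R=16^j\Lambda$, with $\Lambda$ large. Let $(a,b)$ maximize $|p_j|$ on the real cube
with centre $(R^2,0)$ and side $2R$, and define
$$
F_j(t,y)=(t-t^2/a,\ y-bt/a).
$$
A point $w=(t',y')$ has two preimages $z_\pm=(t_\pm,\,y'+bt_\pm/a)$, where $t_++t_-=a$ and
$t_+t_-=at'$. Put
$$
p_{j+1}(w)=p_j(z_+)\,p_j(z_-)/p_j(a,b).
$$
By symmetry in $t_\pm$, this is a real polynomial of degree at most $2D$. It vanishes at $0$.

For $|w|\le2D+2r$ we have $z_-=w+O(D^2/R)$ and $z_+=(a,b)+O(D)$. Markov's inequality on the
cube gives $|\partial^\alpha p_j(a,b)|\le(D^2/R)^{|\alpha|}|p_j(a,b)|$. By Taylor's formula,
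\begin{equation}\label{eq:far}
p_j(z_+)/p_j(a,b)=1+O(D^3/R).
\end{equation}
Hence $N(p_{j+1}-p_j)\le C2^{-j}\Lambda^{-1}N(p_j)$. So the $p_j$ converge to an entire
function $p$ with $N(p-z_1)\le C/\Lambda$.

Next we bound the preimages under $F^j=F_{j-1}\circ\dots\circ F_0$. One inverse step satisfies
$|t|\le a+\sqrt{a|t'|}$ and $|y_i|\le|y_i'|+|t|$. Start from a point of norm at most
$\rho\ge1$ and make $d$ consecutive inverse steps, the largest parameter among them being $R$.
Each coordinate plays the role of $t$ once, and inductively $|t|\le CR^2\sqrt\rho$ at each
step. So the result has norm at most $CR^2\sqrt\rho$. Thus the bounds $\rho_l$ at the levels
$j=ld$ obey $\ln\rho_l\le\frac12\ln\rho_{l+1}+C(l+\ln\Lambda)$. The series
$\sum_l2^{-l}(l+\ln\Lambda)$ converges. Hence there is an $R_*$ such that, for every
compact set and all large multiples $j$ of $d$, its preimage under $F^j$ lies in $\BB(R_*)$.

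Up to a constant factor, $p_j(w)$ is the product of $z_1$ over the preimages $z$ of $w$ under
$F^j$. So the divisor of $p_j$ is the image of the hyperplane $\{z_1=0\}\cong\C^n$, with
multiplicity equal to the degree of $F^j$ on that hyperplane. This degree is $1$, since
$\nabla p_j(0)\ne0$. A finite birational map has a holomorphic inverse over the smooth points
of its image; call the inverse $\pi_j$. On each relatively compact open subset of $V_p$, the
maps $\pi_j\circ y_{p_j}$ (see (\ref{eq:graph})) are defined and bounded by $R_*$ for large
multiples $j$ of $d$. By Montel's theorem, a subsequence converges on $V_p$ to a bounded
holomorphic map $\pi$. On $\BB(r+1)$, (\ref{eq:far}) shows that $\pi_j$ is the composition of
the branches $z_-$. This composition is real, fixes $0$, and is within $C/\Lambda$ of the
identity. Taking $\Lambda$ large completes the proof. \qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:order}]
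Let $t_0$ be the median of the first coordinate, and let $x_0=(t_0,0,\dots,0)$. Apply
Lemma~\ref{lem:fold} with $r=4\max(1,1/\sigma)$ and a small $\eta$, which can be taken the same
for all $\sigma\ge1$. Put
$$
u(x)=c\,e^{-|x-x_0|^2/2\sigma^2}p\big((x-x_0)/\sigma\big).
$$
Then $\|u\|^2$ is a constant multiple of $\int_{\C^d}|p|^2e^{-|z|^2}$, so $u\in\UU$ for a
suitable $c=c(d)$. On $B$, the function $\sigma p((x-x_0)/\sigma)$ is $C^1$-close to
$x_1-t_0$. Hence $u$ is balanced and tame, $\Sigma_u$ is as close as we wish to the
hyperplane $x_1=t_0$, and $|\nabla u|\ge c/\sigma$ on $\Sigma_u$.

The map $\zeta(z)=\frac\sigma3\pi((z-x_0)/\sigma)$ is bounded by $C\sigma$ on $V_u$. It is a
chart of bounded distortion near $\Sigma_u$, and it takes $\Sigma_u$ into $[-1,1]^n$. Let
$\Gamma(s)=\ln|s+\sqrt{s^2-1}|\ge0$ be the Green function of $[-1,1]$. The Monge--Amp\`ere
measure of $\sum_i\Gamma(\zeta_i)$ is $n!$ times a product of arcsine laws in this chart,
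and the function itself is at most $C\ln(2+\sigma)$ on $V_u$. Therefore
$\cp_u(A)\ge c\,|A|/\ln^n(2+\sigma)$ for $A\subseteq\Sigma_u$, and
\begin{equation}\label{eq:lower}
\Phi(u)\ge\frac c{\sigma\ln^n(2+\sigma)},
\end{equation}
with the same $c$ for all $\sigma\ge1$. Now apply Theorem~\ref{thm:achieve}. \qed
\end{proof}

\subsection{Counting Boundaries}

There are far fewer boundaries than functions, because multiplying $u$ by a function without
zeros does not move its boundary. The next lemma makes this quantitative by a form of sample
compression \cite{LW}.

\begin{lemma}\label{lem:count}
Let $0<\ell\le1$, and let $Q\subseteq[-1,1]^d$ be an axis-parallel box whose last $n$ sides
have length at most $2\ell$. For large $m$ and $1/2m\le a\le1$ there is a family $\NN$ of
closed subsets of $Q$, with
$$
\ln|\NN|\le C\ln(2/a)\,L^d/\ln^n(e/\ell),
$$
such that for every $u\in\UU$ with $\max_Q|u|\ge a$ some $N\in\NN$ satisfies
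$Q\cap\{u=0\}\subseteq N\subseteq\{|u|\le m^{-2}\}$. The constant $C$ depends only on $d$
and $\min(\sigma,1)$.
\end{lemma}

\begin{proof}
Choose $x_0\in Q$ with $|u(x_0)|\ge a$, and let $Z=Q\cap\{u=0\}$. We work in the real Hardy
space with orthonormal basis $((z-x_0)/2e)^\alpha$. Members of $\UU$ have norm at most $C$
in this space, both as elements and as multipliers. On $Q$ the basis element with index
$\alpha$ has modulus at most $e^{-[\alpha]}$, where
$[\alpha]=\alpha_1+(\alpha_2+\dots+\alpha_d)\ln(e/\ell)$. Let $\Pi$ be the projection onto
the span $P$ of the elements with $[\alpha]\le10L$. Then $\dim P\le CL^d/\ln^n(e/\ell)$. By
Cauchy--Schwarz, $|F-\Pi F|\le Cm^{-5}\|F\|$ on $Q$ for every $F$ in the Hardy space.

The operator $Tq=\Pi(uq)$ on $P$ is triangular with diagonal entries $u(x_0)$, and its norm
is at most $C$. Suppose that $s$ of its singular values are less than $1/m$. Then
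$a^{\dim P}\le|\det T|\le m^{-s}C^{\dim P}$, so
$$
s\le s_0:=C\ln(2/a)\,L^n/\ln^n(e/\ell).
$$
Let $P_0$ be the span of the corresponding left singular vectors. For $v\in\UU$ we can write
$\Pi v=v_0+Tq$ with $v_0\in P_0$ and $\|q\|\le Cm$. Since $uq$ vanishes on $Z$, we get
$|v-v_0|\le Cm^{-4}$ on $Z$.

Choose points $x_i\in Z$, at most $s$ of them, that maximize the modulus of the interpolation
determinant of the space $P_0|_Z$. By Cramer's rule,
$\sup_Z|v_0|\le s\max_i|v_0(x_i)|$. Round each $x_i$ to a point $x_i'$ of a grid of mesh
$m^{-4}$, and let $\mathcal C=\{v\in\UU:|v(x_i')|\le Cm^{-4}\text{ for all }i\}$. This class
contains $u$, and all its members satisfy $\sup_Z|v|\le C(s+1)m^{-4}\le m^{-2}$. So
$$
N=\{x\in Q:|v(x)|\le m^{-2}\text{ for all }v\in\mathcal C\}
$$
has the required property. It is determined by at most $s_0$ grid points, which leaves at most
$e^{Cs_0L}$ possibilities. \qed
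\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:order}]
By the lower bound, whp $\hg\ge1/m$. Rounding Taylor coefficients gives a $1/2m$-net of $\UU$
in $C(B)$ of size $\exp(O(L^{d+1}))$. If $v$ is a net point nearest to $\hu$, then within $B$
we have $\{\hu\ge1/m\}\subseteq\{v\ge1/2m\}\subseteq\{\hu\ge0\}$. Hoeffding's inequality
and a union bound over the net show that whp
\begin{equation}\label{eq:balance}
\mu(\hu>0)\ge\beta-o(1),\qquad\text{and likewise}\qquad\mu(\hu<0)\ge\beta-o(1).
\end{equation}

Let $g(u)=\max_B|\nabla u|$ and $g=g(\hu)$. Note that $\hg\le g\le1/\sigma$. Take
$Q=[-1,1]^d$. Let $a$ and $\delta$ be the largest powers of $2$ not exceeding $\max_Q|\hu|$
and $\hg/2g$ respectively. There are $O(L^2)$ possible pairs $(a,\delta)$. Since second
derivatives are bounded, $a\ge cg^2$. Let $N$ be the set that Lemma~\ref{lem:count} assigns
to $\hu$. The $\delta$-neighbourhood of $N\cap B$ in $B$ misses $S$, because
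$|\hu|\le m^{-2}+g\delta<\hg$ on it. By (\ref{eq:balance}) and the relative isoperimetric
inequality in $B$, it has probability at least $c\delta$. Now (\ref{eq:union}) gives, whp,
\begin{equation}\label{eq:upper}
\hg\le C\,g\ln(2+1/g)\,L^d/m .
\end{equation}
As $g\le1/\sigma$, this proves the theorem. \qed
\end{proof}

The constant in (\ref{eq:upper}) is the same for all $\sigma\ge1$. It depends on $f$ only
through lower bounds on $f$ and on the volumes of the two sets in (\ref{eq:balance}).
Comparing (\ref{eq:upper}) with the lower bound on $\hg$, we find a constant $g_0>0$ such
that whp
\begin{equation}\label{eq:K}
\hu\in\KK:=\{u\in\UU:g(u)\ge g_0\}.
\end{equation}
The set $\KK$ is compact and does not contain $0$.

\section{The Limit of the Hard-Margin Algorithm}\label{sec:limit}

We can now prove the main result.

\begin{theorem}\label{thm:limit}
Suppose that $d=2$, or that $d\ge3$ and $\sigma\ge\sigma_0(d,\beta,f)$. Then $\Phi$ attains a
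maximum $\Phi^*\in(0,\infty)$ over the tame balanced members of $\UU$. If $\mathcal M$ is the
set of maximizers, then in probability
$$
\frac{m\,\hg}{(\ln m)^d}\to\Phi^*\qquad\text{and}\qquad
\inf_{u\in\mathcal M}\max_B|\hu-u|\to0 .
$$
\end{theorem}

We need a local converse to Theorem~\ref{thm:achieve}. Call $u\in\UU$ \emph{$t$-excluded} if
it has a neighbourhood in $\UU$ such that whp no member of the neighbourhood has margin at
least $tL^d/m$.

\begin{lemma}\label{lem:exclude}
Let $0\ne u\in\UU$ and $t>0$. Each of the following conditions implies that $u$ is
$t$-excluded.
\begin{enumerate}
\item[(a)] There is a compact set $A\subset V_u$ in the interior of $B$ with
$\cp_u(A)<2\,d!\,t\,\nu_u(A)$.
\item[(b)] For every $R$ there is a compact continuous family of disjoint arcs
$\Gamma_y\subset B$, with volume element $\ud y$ times arc length, such that $u$ takes both
signs on each arc and $\int\ud y/\max_{\Gamma_y}|\nabla u|\ge R$.
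\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=tL^d/m$.

(a) By (F1) there are $\eta>0$ and a strictly pseudoconvex $D\Subset V_u$ containing $A$ with
$\cp(A,D)<2\,d!\,t(1-3\eta)\nu_u(A)$. For $v$ in a small neighbourhood of $u$, the functions
$\phi_v$ of (\ref{eq:graph}) are holomorphic on $D$, bounded by $1/2$, and real on $A$. Let
$\mathcal F$ be a maximal family of them that is $1/m$-separated in $C(A)$. The
$|\mathcal F|^2$ functions $\phi+i\phi'$ with $\phi,\phi'\in\mathcal F$ are also
$1/m$-separated. So (F4) gives $\ln|\mathcal F|\le(\cp(A,D)+o(1))L^d/d!$.

To $\phi\in\mathcal F$ attach the set
$$
\big\{x+\tau\nabla u(x):\ x\in A,\ |\tau-\phi(x)|\le(1-\eta)\gamma/|\nabla u(x)|^2\big\}.
$$
If the neighbourhood of $u$ is small and $m$ is large, this set has probability at least
$2\gamma(1-2\eta)\nu_u(A)$. By (\ref{eq:union}), whp all these sets meet $S$. Each $\phi_v$
is within $1/m=o(\gamma)$ of some $\phi\in\mathcal F$ on $A$, and then $|v|<\gamma$ on the set
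attached to $\phi$.

(b) Let $g_y=\max_{\Gamma_y}|\nabla u|$ and $Q=[-1,1]^d$. By compactness, each $v$ close
enough to $u$ has a zero on every arc, satisfies $|\nabla v|\le2g_y$ on $\Gamma_y$, and has
$\max_Q|v|\ge\frac12\max_Q|u|$. Let $N$ be the set that Lemma~\ref{lem:count} assigns to $v$.
On each arc take the points within arc length $\gamma/4g_y$ of $N\cap\Gamma_y$. They form a
set, determined by $N$, on which $|v|<\gamma$. Its probability is at least $cR\gamma$ for
large $m$. Since $\ln|\NN|\le CL^d$, with $c$ and $C$ independent of $R$, the claim follows
from (\ref{eq:union}) for large $R$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:limit}]
We first show that every balanced $u\in\KK$ is either tame or $t$-excluded for all $t>0$.

Let $d=2$. If $\nabla u\ne0$ on $\Sigma_u$, then near each $x\in\Sigma_u$ the zero set is a
smooth analytic curve that meets $\partial B$ at most at $x$. So all nearby zeros in $B$
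belong to $\Sigma_u$, and $u$ is tame. Suppose instead that $\nabla u(x)=0$ for some
$x\in\Sigma_u$. Let $\Gamma_\rho$ be the part in $B$ of the circle of radius $\rho$ about $x$.
By the curve selection lemma for semianalytic sets, $u$ takes both signs on $\Gamma_\rho$ for
all small $\rho$. On this arc $|\nabla u|\le C\rho$. As $\int_0\ud\rho/\rho$ diverges,
Lemma~\ref{lem:exclude}(b) applies.

Let $d\ge3$ and let $\sigma$ be large. By (\ref{eq:lower}) and (\ref{eq:upper}) we may take
$g_0=\sigma^{-3/2}$ in (\ref{eq:K}). Second derivatives are $O(\sigma^{-2})$. So for
$u\in\KK$ the function $u/g(u)$ is within $O(\sigma^{-1/2})$, in $C^1(B)$, of an affine
function with unit gradient. If $u$ is balanced, the zero hyperplane of that affine function
is at distance at most $1-c$ from the origin, where $c=c(d,\beta,f)$. Hence the zero set of
$u$ in $B$ is smooth and transversal to $\partial B$, and $u$ is tame.

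Let $\Phi^*$ be the supremum of $\Phi$. It is positive by (\ref{eq:lower}), and finite by
Theorems~\ref{thm:achieve} and~\ref{thm:order}. Theorem~\ref{thm:achieve} shows that whp
$m\hg/L^d\ge t$, for each $t<\Phi^*$.

Since $\Sigma_u\cap\partial B$ has zero area, the infimum defining $\Phi(u)$ may be restricted
to sets in the interior of $B$. So by Lemma~\ref{lem:exclude}(a), a tame balanced $u$ is
$t$-excluded for each $t>\Phi(u)$. By (\ref{eq:balance}), each unbalanced $u\in\KK$ has a
neighbourhood that whp does not contain $\hu$. Covering $\KK$ by finitely many neighbourhoods,
we conclude that whp $m\hg/L^d<t$, for each $t>\Phi^*$.

Finally let $O$ be an open set containing $\mathcal M$. Each balanced member of the compact
set $\KK\setminus O$ is $t$-excluded for some $t<\Phi^*$. A finite subcover yields a single
$t<\Phi^*$ such that whp either $\hu\in O$ or $m\hg/L^d<t$. Hence whp $\hu\in O$. In
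particular $O$ cannot be empty, so $\mathcal M\ne\emptyset$. \qed
\end{proof}

\section{The Failure of Consistency}\label{sec:failure}

The results of this section hold for all $d\ge2$ and all $\sigma>0$. The first shows that the
algorithm is inconsistent for \emph{every} density whose target separator is a hyperplane, a
sphere, or any other algebraic surface.

\begin{theorem}\label{thm:algebraic}
For every $f$ and every real polynomial $q\ne0$ there is $c>0$ such that whp
$\mu(\sgn\hu\ne\sgn q)\ge c$.
\end{theorem}

\begin{proof}
The function $u\mapsto\mu(\sgn u\ne\sgn q)$ is continuous on $\KK$. By compactness,
(\ref{eq:balance}) and Theorem~\ref{thm:order}, it suffices to show that a balanced $u\in\KK$
at which it vanishes is $t$-excluded for every $t>0$.

For such a $u$ the polynomial $q$ takes both signs in $B$. So it changes sign across a smooth
$n$-dimensional piece $P$ of its real zero set in the interior of $B$. We may assume that $P$
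lies in one irreducible complex algebraic hypersurface $Y$. The function $u$ also changes sign
across $P$. Hence it vanishes on $P$, and therefore on $Y$.

Suppose that $\nabla u=0$ on all of $P$. Choose a compact family, of positive measure, of
parallel lines crossing $P$ transversally, on none of which $u$ vanishes identically.
Lemma~\ref{lem:exclude}(b) applies to sufficiently short segments of these lines around $P$.

Otherwise $P\cap V_u$ contains a compact set $A$ of positive area. The component of $V_u$
containing $A$ is $Y$ with a proper analytic subset removed. Bounded psh functions extend
across analytic subsets. So a bounded psh function on this component extends to the regular
part of $Y$, and then to a smooth projective compactification, where it must be constant. Thus
$\cp_u(A)=0$, and Lemma~\ref{lem:exclude}(a) applies. \qed
\end{proof}

The constant in Theorem~\ref{thm:algebraic} may be small. The second result shows that the
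algorithm can also miss an obvious valley altogether.

\begin{theorem}\label{thm:threads}
There is $c=c(d,\beta)>0$ with the following property. For all $\sigma,\epsilon>0$ there is a
continuous positive density $f$ on $B$, bisected by the hyperplane $x_1=0$, such that
$$
\int_{B\cap\{x_1=0\}}f\,\ud S\le\epsilon,\qquad\text{while whp}\qquad
\int_{B\cap\{\hu=0\}}f\,\ud S\ge c .
$$
\end{theorem}

\begin{proof}
We may assume $\epsilon\le\min(\beta/10,(1-2\beta)/4)$, and it suffices to bound the first
integral by $C(d)\epsilon$. Let $s=1/(4\sqrt d)$. The two clusters are the cubes $Q_\pm$ of
side $2s$ centred at $(\pm2s,0,\dots,0)$. Let $f_0$ be a continuous positive density that is
even in each coordinate, is constant on $Q_+\cup Q_-$, gives this union mass $1-\epsilon$, and
has integral at most $\epsilon$ over $\{x_1=0\}$. We shall take
$f=(1-\epsilon)f_0+\epsilon f_1$, where $f_1$ is a continuous density that vanishes for
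$|x_2|\le s/8$.

The construction leading to (\ref{eq:lower}), applied to $f_0$ and the second coordinate,
gives a tame $u$ whose boundary lies in $\{|x_2|<s/8\}$ and nearly bisects $f_0$. For every
$f_1$ as above, this $u$ is balanced, and $\Phi(u)$ is no smaller for $f$ than for $f_0$. So
whp $\hg\ge\gamma:=tL^d/m$, with $t>0$ independent of $f_1$. Moreover $f\ge f_0/2$, and the
sets in (\ref{eq:balance}) have $f_0$-mass at least $\beta/2$. Hence the set $\KK$ in
(\ref{eq:K}) can also be chosen independently of $f_1$.

Let $\theta=\beta/4$. Say that $u$ \emph{separates the clusters} if it has one sign on a
fraction at least $1-\theta$ of $Q_+$ and the other sign on a fraction at least $1-\theta$ of
$Q_-$. Such a $u$ takes both signs on the segment $[-3s,3s]\times\{y\}$ for at least three
quarters of the points $y\in(-s,s)^n$. So it does on one such segment with $|x_2|>s/4$. This
persists under small changes of $u$ and $y$, and the separating members of $\KK$ form a
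compact set. Hence there are $y_1,\dots,y_J$ and $a>0$ with the following property for all
small $\ell$. For every separating $u\in\KK$, one of the threads
$$
Q_j=[-3s,3s]\times\big(y_j+[-\ell,\ell]^n\big)\subset\{|x_2|>s/4\}
$$
has $\max_{Q_j}|u|\ge a$, and $u$ has a zero on each of its segments parallel to the first
axis.

Choose $f_1$ even in $x_1$, at least $1/(2J\operatorname{vol}Q_j)$ on each $Q_j$, and with
integral at most $C(d)$ over $\{x_1=0\}$. Suppose that $\hu\in\KK$ separates the clusters and
$\hg\ge\gamma$. Let $N$ be the set that Lemma~\ref{lem:count} assigns to $\hu$ in its thread.
The points of the thread within distance $\sigma\gamma/2$ of $N$ along the first axis form a
set that misses $S$. Its probability is at least $\epsilon\sigma\gamma/(24sJ)$. So whp
(\ref{eq:union}) forces
$$
\frac{\epsilon\sigma t}{24sJ}\le\frac{C\ln(2/a)}{\ln^n(e/\ell)}+o(1).
$$
Fix $\ell$ so small that this is false. Then whp $\hu$ does not separate the clusters.

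The same sign cannot occupy a fraction $1-\theta$ of both cubes either. The other sign would
then have probability at most $\theta+2\epsilon<\beta/2$, contrary to (\ref{eq:balance}). So
in one of the cubes each sign occupies a fraction at least $\theta$. By the relative
isoperimetric inequality, the zero set of $\hu$ has area at least $c(d,\beta)$ in that cube,
and $f\ge c(d)$ there. \qed
\end{proof}

\section{Conclusions and open questions}

With a Gaussian kernel, a wide empty margin is evidence of low density only in proportion to
how little freedom the boundary had to dodge the sample. We have measured that freedom by a
capacity. It varies from one boundary to another and from one part of a boundary to another,
and its effect does not fade as the sample grows. Read formally at $d=1$, with capacity one for
each point, (\ref{eq:phi}) gives L\'evy's largest gap $\ln m/(mf)$ \cite{Levy}, on which the
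consistency theorem of \cite{BLPS} rests. On the line all boundary points are equally free,
and so only the density matters.

One case of the limit theorem remains open. For $d\ge3$ and small bandwidths we have the order
of the margin and both negative results, but not the constant. A boundary can then have
singular points, such as the vertex of a cone, near which $\nu_u$ is finite, and our argument
does not exclude them. The proof of Theorem~\ref{thm:limit} would apply to all bandwidths if
one could show that the output does not accumulate at separators that are not tame.

We have kept the bandwidth fixed, allowed no margin violations, and used no labels. It would
be interesting to know how many violations must be tolerated before the capacity disappears
from the limit. Our counting suggests that the transition occurs at order $(\ln m)^d$. Finally,
we do not know a maximizer of $\Phi$ explicitly for any density, not even the uniform density
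on a disc.

\end{document}
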